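# An active signature method without kink qualification and its smoothed iteration count

Claude

*Autonomous unpublished manuscript*

We study the local minimization of a piecewise linear function, plus a convex quadratic term that may vanish, under piecewise linear constraints in abs-linear form. The Constrained Active Signature Method of Kreimeier, Walther and Griewank terminates finitely on such problems, but it depends on the linear independence kink qualification.

First, we derive necessary and sufficient optimality conditions without this qualification. For rational data they can be checked in time $2^{d+O(\log^2(d+2))}$ times a polynomial, where $d$ is the rank deficiency of the active Jacobian. The base 2 is optimal under the Strong Exponential Time Hypothesis. The resulting method, started at any feasible point of any instance, finds a local minimizer or an unbounded descent ray in finitely many iterations.

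Second, we add Gaussian noise to the linear costs and the constant terms. Let $N$ be the number of switching variables and inequalities. If the dimension, the norms of the data and of the iterates, and the inverse noise level are polynomial in $N$, then with high probability every pivot rule needs at most $2^{O(\sqrt{N\log N})}$ iterations. On suitable instances, from starting points that depend on the noise, every pivot rule needs $2^{\Omega(\sqrt{N\log N})}$ iterations.

**Keywords:** abs-linear form; active signature method; kink qualification; degeneracy; fixed-parameter tractability; smoothed analysis

## 1 Introduction

Piecewise linear objectives and constraints arise from ReLU networks, complementarity conditions and linear bi-level models. Such functions can be evaluated with affine operations and absolute values alone. The signs of the arguments of these absolute values then play the role of the active set in smooth optimization. Griewank and Walther based the Active Signature Method on this observation [8], and Kreimeier, Walther and Griewank extended it to constraints [13]. Their main theorem [13, Thm. 4.2] states that the Constrained Active Signature Method (CASM) reaches a local minimizer of a quadratically penalized problem in finitely many iterations. Two questions remain.

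The first concerns degeneracy. The stopping test of CASM rests on the linear independence kink qualification (LIKQ) [7, 10]. The termination theorem does not list LIKQ as a hypothesis, but Example 2.3 below shows that it fails without one. LIKQ is generic [3], yet a structured model need not satisfy it. In general, testing local minimality is co-NP-complete [20], and it is hard even with the dimension as parameter [21]. Methods for complementarity constraints treat degenerate points by enumerating branches [6], solving mixed-integer subproblems [16] or sampling branches [11]. The bounds they provide are exponential in the number of active kinks, even if only one row of the active Jacobian is redundant.

The second question concerns the number of iterations. The proof in [13] only excludes repeated signatures, and the experiments in [13, Ex. 5.3] show exponential growth. Related active-set methods are exponential for all pivot rules in the worst case [4]. Smoothed analysis [18] asks whether such behavior survives a small random perturbation. For linear programs, perturbed right-hand sides have been analyzed for the shadow vertex rule [2]. We know of no subexponential bound for CASM.

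This paper answers both questions.

* **Optimality without LIKQ.** For rational data, local minimality is decidable in time $2^{\kappa+O(\log^2(\kappa+2))}$ times a polynomial, where $\kappa$ is at most the rank deficiency $d$ of the active Jacobian (Corollary 3.4). The case $d=0$ is the test of [13, Thm. 3.8]. Under the Strong Exponential Time Hypothesis (SETH), the factor cannot be lowered to $2^{(1-\varepsilon)d}$ (Theorem 3.5).
* **Termination on all instances.** With this test, the method terminates correctly from every feasible starting point, with or without a quadratic penalty (Theorem 4.1).
* **The smoothed iteration count.** Under Gaussian perturbation of the vectors in the problem, and with polynomially bounded dimension, data, iterates and inverse noise level, all runs have length $2^{O(\sqrt{N\log N})}$ with high probability (Theorem 5.1). For noise-dependent starting points, no pivot rule improves the order of this exponent (Theorem 5.5).

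Several ingredients come from earlier work. The branchwise description of optimality is classical [17]. We combine it with Helly's theorem and with universal sets [15], in the manner of color coding [1]. Weighing the rank of a sequence of small improvements against a union bound is the approach of Etscheid and Röglin for Max-Cut [5]. Our lower bound uses iterated zigzag functions as in [9, 19]. It also uses the idea of Michel and Scott [14], who cancel noise by a choice of signs to obtain a $2^{\Omega(\sqrt n)}$ bound for 3-FLIP.

We consider the problem

$$
\begin{aligned}
\min_{x\in\mathbb R^n,\ z\in\mathbb R^s}\quad &\varphi(x,z)=a^\top x+b^\top z+\tfrac12x^\top Qx\\
\text{s.t.}\quad &0=g+Ax+Bz+C|z|,\\
&z=c+Zx+Mz+L|z|,\\
&0\ge h+Dx+Ez+F|z|,
\end{aligned}\tag{P}
$$

with $g\in\mathbb R^m$, $h\in\mathbb R^p$, strictly lower triangular $M$ and $L$, and symmetric positive semidefinite $Q$. For $Q=0$ this is problem (CALOP) of [13]. For positive definite $Q$ it is the penalized problem of [13, Thm. 4.2]. We assume $n\ge1$ and $N:=s+p\ge1$, and abbreviate

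$$
v=(x,z),\quad q=(a,b),\quad r=(g,c,h),\quad \bar Q=\operatorname{diag}(Q,0),\quad
\mathbf A=\begin{bmatrix}A&B\\Z&M-I\\D&E\end{bmatrix},\quad
\mathbf C=\begin{bmatrix}C\\L\\F\end{bmatrix}.
$$

Thus $v$ is feasible if the first $m+s$ entries of $r+\mathbf Av+\mathbf C|z|$ vanish and the last $p$ entries, denoted by $H(v)$, are nonpositive. Norms are Euclidean or spectral.

**Definition 1.1 (Signatures and faces).** A *signature* is a pair $W=(\sigma,\omega)\in\{-1,0,1\}^s\times\{-1,0\}^p$. A feasible point $v$ has the signature $W(v)=(\operatorname{sgn}z,\operatorname{sgn}H(v))$. Put

$$\mathbf A_\sigma=\mathbf A+[\,0\ \ \mathbf C\operatorname{diag}(\sigma)\,],\qquad V_\sigma=\{v: z_i=0\text{ if }\sigma_i=0\},$$

and let $\Pi_\sigma$ be the orthogonal projection onto $V_\sigma$. The *working rows* are the first $m+s$ rows and the inequality rows with $\omega_j=0$. Let $J_W$ and $r_W$ be the corresponding parts of $\mathbf A_\sigma$ and $r$, and set

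$$\mathcal A_W=\{v\in V_\sigma: r_W+J_Wv=0\},\qquad T_W=V_\sigma\cap\ker J_W.$$

The *slacks* of $W$ are $\sigma_iz_i$ for $\sigma_i\neq0$ and $-(r+\mathbf A_\sigma v)_{m+s+j}$ for $\omega_j=-1$. The *face* $\mathcal F_W$ consists of the points of $\mathcal A_W$ with nonnegative slacks.

All points of a face are feasible. To *restrict* $W$ is to set some entries to zero, which shrinks $\mathcal A_W$, $T_W$ and $\mathcal F_W$. To *relax* $W$ is to give one zero entry a nonzero value.

Section 2 recalls CASM and the role of LIKQ. Section 3 contains the optimality conditions and their complexity. The extended method and its termination are the subject of Section 4. Section 5 bounds the number of iterations for perturbed data, and Section 6 lists open questions.

## 2 The active signature method under LIKQ

CASM minimizes $\varphi$ on $\mathcal A_W$ and restricts $W$ whenever a slack blocks the step. It does so until it reaches a pair of the following kind.

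**Definition 2.1 (Stationary pair, multipliers).** A pair $(W,v)$ is *stationary* if $v\in\mathcal F_W$ minimizes $\varphi$ on $\mathcal A_W$, that is, $\nabla\varphi(v)\perp T_W$. A *multiplier* is a vector $y\in\mathbb R^{m+s+p}$ that vanishes outside the working rows and satisfies

$$\Pi_\sigma(\nabla\varphi(v)+\mathbf A_\sigma^\top y)=0.$$

Its last $p$ entries are denoted by $\nu$. For $i\in\alpha:=\{i:\sigma_i=0\}$ we put

$$\mu_i(y)=(q+\mathbf A^\top y)_{n+i},\qquad \gamma_i(y)=(\mathbf C^\top y)_i .$$

**Definition 2.2 (Defect).** The *defect* of $W$ is the number of working rows minus the rank of $J_W$ on $V_\sigma$. The defect $d(v)$ of a feasible point is that of $W(v)$.

The multipliers of a stationary pair form a nonempty affine space whose dimension is the defect. Eliminating $z$ shows that $d(v)$ is the number of rows minus the rank of the active Jacobian of [13, Def. 3.6], where we count every vanishing $z_i$ as an active kink. Hence LIKQ means $d(v)=0$.

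At a stationary pair, CASM stops if

$$\nu\ge0\qquad\text{and}\qquad|\mu_i(y)|\le\gamma_i(y)\quad(i\in\alpha),\tag{1}$$

and otherwise relaxes a violating index. The second condition is the normal growth condition [13, Eq. (16)], written in a different basis for the multipliers of the switching equation.

**Example 2.3.** Let $n=1$, $m=p=0$ and

$$z_1=x,\qquad z_2=x,\qquad z_3=1+|z_1|-|z_2|,\qquad \varphi=x+z_3+\tfrac12x^2 .$$

The only local minimizer is $x=-1$. From $x=1$, CASM is blocked at $x=0$ and activates the first blocking kink, so that $\sigma=(0,1,1)$. This pair is stationary with the unique multiplier $y=(0,-1,1)$. Since $\mu_1=0$ and $\gamma_1=1$, test (1) succeeds and CASM returns $x=0$. The defect at this point is 1.

## 3 Optimality conditions without kink qualification

Let $v$ be feasible and $W=W(v)$. All slacks are positive, so $v$ can be a local minimizer only if $(W,v)$ is stationary. We assume this from now on. Let $Y$ be the polyhedron of multipliers with $\nu\ge0$, and define the half-spaces

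$$Y_i^{\pm}=\{y:\gamma_i(y)\pm\mu_i(y)\ge0\},\qquad i\in\alpha .$$

For $\tau\in\{-1,1\}^\alpha$, let $\sigma+\tau$ arise from $\sigma$ by filling the zeros with $\tau$. Let $\mathcal C_\tau$ be the cone of all $u\in\mathbb R^{n+s}$ such that $\tau_iu_{n+i}\ge0$ for $i\in\alpha$, and $\mathbf A_{\sigma+\tau}u$ vanishes in the first $m+s$ rows and is nonpositive in the other working rows. Near $v$, the feasible set coincides with $\bigcup_\tau(v+\mathcal C_\tau)$.

**Lemma 3.1.** *One has $\nabla\varphi(v)^\top u\ge0$ on $\mathcal C_\tau$ if and only if $Y\cap\bigcap_{i\in\alpha}Y_i^{\tau_i}\ne\emptyset$. The point $v$ is a local minimizer if and only if this holds for every $\tau$.*

*Proof.* By Farkas' lemma, the inequality holds on $\mathcal C_\tau$ exactly if there are $\pi_i\ge0$ and a vector $y$, supported on the working rows and with $\nu\geq0$, such that

$$\nabla\varphi(v)+\mathbf A_{\sigma+\tau}^\top y=\sum_{i\in\alpha}\pi_i\tau_ie_{n+i}.$$

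The coordinates in $V_\sigma$ say that $y$ is a multiplier. The other coordinates say that $\pi_i=\gamma_i(y)+\tau_i\mu_i(y)$. The second claim follows from the local description of the feasible set and the convexity of $\varphi$. $\square$

This criterion involves $2^{|\alpha|}$ branches. We first remove the kinks that act convexly.

**Definition 3.2 (Essential defect).** Start with $Y^*=Y$ and $\alpha^*=\alpha$. As long as some $i\in\alpha^*$ satisfies $\gamma_i\ge0$ on $Y^*$, take the smallest such $i$, replace $Y^*$ by $Y^*\cap Y_i^+\cap Y_i^-$, and delete $i$ from $\alpha^*$. At the end, the *essential defect* $\kappa(v)$ is the dimension of the image of $Y^*$ under $y\mapsto(\gamma_i(y),\mu_i(y))_{i\in\alpha^*}$. We set $\kappa(v)=0$ if $\alpha^*$ is empty.

Clearly $\kappa(v)\le d(v)$.

**Theorem 3.3 (Necessary and sufficient optimality conditions).** *Let $(W(v),v)$ be stationary and $\kappa=\kappa(v)$. Then $v$ is a local minimizer of (P) if and only if*

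$$Y^*\cap\bigcap_{i\in S}Y_i^{\tau_i}\neq\emptyset\quad\text{for all }S\subset\alpha^*\text{ with }|S|\le\kappa+1\text{ and all }\tau\in\{-1,1\}^S.\tag{2}$$

*Proof.* Consider one step of Definition 3.2, in which $i$ is deleted. Fix signs $\tau_l$ for the other remaining kinks. Let $X$ be the intersection of the current $Y^*$ with their half-spaces $Y_l^{\tau_l}$. Since $\gamma_i\ge0$ on $X$, the closed sets $X\cap Y_i^+$ and $X\cap Y_i^-$ cover $X$. The set $X$ is convex and hence connected, so

$$X\cap Y_i^+\cap Y_i^-\neq\emptyset\iff X\cap Y_i^+\ne\emptyset\ \text{ and }\ X\cap Y_i^-\neq\emptyset.\tag{3}$$

By induction and Lemma 3.1, $v$ is therefore a local minimizer if and only if the final sets satisfy $Y^*\cap\bigcap_{i\in\alpha^*}Y_i^{\tau_i}\ne\emptyset$ for all $\tau\in\{-1,1\}^{\alpha^*}$. This implies (2).

Conversely, assume (2) and fix $\tau$. The images of the sets $Y^*\cap Y_i^{\tau_i}$ under the map of Definition 3.2 are convex subsets of an affine space of dimension $\kappa$. Any $\kappa+1$ of them intersect, so all of them do by Helly's theorem. Membership in $Y_i^{\tau_i}$ depends only on the image of $y$. Hence any preimage in $Y^*$ of a common point lies in all these half-spaces. $\square$

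For $d(v)=0$ there is only one multiplier, and the criterion is (1).

To check (2) without enumerating the sets $S$, we use the following result of Naor, Schulman and Srinivasan [15]. For $1\le t\le\ell$ there is a set $\mathcal U\subset\{-1,1\}^\ell$ of size $2^tt^{O(\log t)}\log(2\ell)$ that exhibits all $2^t$ sign patterns on every $t$ coordinates. It can be constructed deterministically in time $2^tt^{O(\log t)}\ell^{O(1)}$.

**Corollary 3.4.** *Let the data of (P) and a feasible point $v$ be rational, with encoding length $\mathcal L$, and let $(W(v),v)$ be stationary. In time $2^{\kappa+O(\log^2(\kappa+2))}\mathcal L^{O(1)}$, where $\kappa=\kappa(v)\le d(v)$, one can either certify that $v$ is a local minimizer or compute a feasible direction $u$ with $\nabla\varphi(v)^\top u<0$.*

*Proof.* The sets $Y^*$ and $\alpha^*$, the affine hull of $Y^*$, and thus $\kappa$ are obtained from polynomially many linear programs. Take $\mathcal U\subset\{-1,1\}^{\alpha^*}$ as above with $t=\min\{\kappa+1,|\alpha^*|\}$. If $\alpha^*=\emptyset$, let $\mathcal U$ consist of the empty pattern. For each $\tau\in\mathcal U$, test whether $Y^*\cap\bigcap_{i\in\alpha^*}Y_i^{\tau_i}$ is empty.

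If none of these sets is empty, (2) holds, because every pattern in (2) extends to a member of $\mathcal U$. If one is empty, undo the steps of Definition 3.2 in reverse order. By (3), each deleted kink has a sign that keeps the intersection empty, and a linear program identifies it. We arrive at some $\tau\in\{-1,1\}^\alpha$ that violates Lemma 3.1. A last linear program gives $u\in\mathcal C_\tau$ with $\nabla\varphi(v)^\top u=-1$. $\square$

The test is polynomial whenever $\kappa=O(\log\mathcal L)$, however many kinks are active. Helly's theorem applied directly to $Y$ also shows that, at a non-optimal $v$, a uniformly random branch contains a descent direction with probability at least $2^{-d(v)-1}$. The estimate used in [11] corresponds to $2^{-|\alpha|}$.

Next we show that the base 2 is optimal, even for the larger parameter $d$. SETH [12] asserts that for every $\varepsilon>0$ there is a $w$ such that satisfiability of formulas with $\ell$ variables and at most $w$ literals per clause cannot be decided in time $O(2^{(1-\varepsilon)\ell})$.

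**Theorem 3.5.** *Assume SETH and let $\varepsilon>0$. Consider rational problems (P) with $Q=0$ and a compact feasible set, given with a feasible point $v$ and a bound $d$ on the defect of all feasible points. No algorithm decides in time $2^{(1-\varepsilon)d}\mathcal L^{O(1)}$ whether $v$ is a local minimizer. No algorithm computes a local minimizer in this time either.*

*Proof.* Take a formula with $\ell$ variables and at most $w$ literals per clause, and fix $t\ge w$. Split the variables into $t$ blocks of size at most $\lceil\ell/t\rceil$. Number the $\pm1$-assignments $\xi$ of each block by distinct positive integers $\iota(\xi)\le2^{\lceil\ell/t\rceil}$. For a set $S$ of $w$ blocks, call an assignment $\zeta$ of their variables *admissible* if it satisfies all clauses that involve only these variables.

We introduce $x_0\in[0,1]$, a variable $\lambda_{j,\xi}\ge0$ for each block $j$ and each of its assignments, and a variable $\lambda_{S,\zeta}\ge0$ for each admissible pair $(S,\zeta)$. For each Boolean variable $i$ in block $j$, let $z_i=\sum_\xi\xi_i\lambda_{j,\xi}$. We minimize $-x_0$ subject to

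$$\sum_\xi\lambda_{j,\xi}=x_0\quad\text{for all }j,\qquad\qquad \sum_{i=1}^\ell|z_i|=\ell x_0,$$

$$\sum_\zeta\iota(\zeta|_j)^e\lambda_{S,\zeta}=\sum_\xi\iota(\xi)^e\lambda_{j,\xi}\quad\text{for all }S,\ j\in S,\ e\in\{0,1,2\}.$$

The feasible set is a cone cut off at $x_0=1$, and $x_0=0$ forces all variables to vanish. Every satisfying assignment gives a feasible point with $x_0=1$.

Conversely, let a feasible point with $x_0=1$ be given. Then $|z_i|\le1$ for all $i$, and the sum constraint forces equality. Hence each $\lambda_{j,\cdot}$ is concentrated on one assignment $\xi^j$. Under the probability vector $\lambda_{S,\cdot}$, the number $\iota(\zeta|_j)$ has mean $\iota(\xi^j)$ and variance zero for each $j\in S$. Thus $(\xi^j)_{j\in S}$ is admissible for every $S$. Every clause is covered by some $S$, so the formula is satisfiable.

Consequently, the origin is the only local minimizer if the formula is unsatisfiable. Otherwise all local minimizers have $x_0=1$.

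The active bounds are always linearly independent. The defect is therefore at most $\ell+m$, where the number $m=t+1+3w\binom tw$ of equations does not depend on $\ell$. For fixed $t$ and $w$, the instance has length $2^{O(w\ell/t)}\ell^{O(1)}$ and can be built in this time, with an absolute constant in the first exponent. For large $t$, either algorithm would decide satisfiability in time $O(2^{(1-\varepsilon/2)\ell})$. Since $w$ is arbitrary, this contradicts SETH. $\square$

## 4 The active signature method for degenerate problems

### 4.1 The algorithm

**Search direction.** If $\varphi$ has a minimizer $\hat v$ on $\mathcal A_W$, we set $\Delta=\hat v-v$ and $\bar\beta=1$. This is the step of CASM. Otherwise there is a $\Delta\in T_W$ with $\bar Q\Delta=0$ and $q^\top\Delta<0$, and we set $\bar\beta=\infty$. The second case cannot occur for positive definite $Q$, since the $x$-part of a vector in $T_W$ determines its $z$-part.

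**Step size.** We take $\beta=\sup\{\beta'\in[0,\bar\beta]:v+\beta'\Delta\in\mathcal F_W\}$. If $\beta<\bar\beta$, at least one slack blocks the step.

**Optimality test.** At a stationary pair we first replace $W$ by the true signature $W(v)$, which preserves stationarity. If the defect is zero, we use (1). Otherwise we use the test of Corollary 3.4, which is valid for real data as well.

> **Algorithm 1.** Given a feasible point $v$, set $W=W(v)$ and repeat:
>
> 1. Compute $\Delta$, $\bar\beta$ and $\beta$. If $\beta=\infty$, return the ray along $\Delta$. Otherwise set $v\leftarrow v+\beta\Delta$.
> 2. If $\beta<\bar\beta$, restrict $W$ at one or more blocking slacks and begin the next iteration.
> 3. Set $W\leftarrow W(v)$.
>    * (a) If $d(v)=0$ and (1) holds, return $v$. If $d(v)=0$ and (1) fails, either set $\omega_j=-1$ for some $j$ with $\nu_j<0$, or give some $\sigma_i$ with $i\in\alpha$ a sign for which $\gamma_i+\sigma_i\mu_i<0$.
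>    * (b) If $d(v)>0$, apply Corollary 3.4. Return $v$ if it is a local minimizer. Otherwise move along $u$ to a feasible point $v$ with a smaller objective value and set $W\leftarrow W(v)$.

A *run* is any sequence of iterations consistent with these instructions. Thus no pivot rule is prescribed.

### 4.2 Convergence analysis

**Theorem 4.1.** *Let $Q$ be positive semidefinite and let the starting point be feasible. Every run of Algorithm 1 stops after at most $(N+1)(3^N+1)$ iterations. It returns a local minimizer of (P) or a feasible ray on which $\varphi$ is unbounded below. If $Q$ is positive definite, it returns a local minimizer.*

*Proof.* The outputs are correct by Section 3 and the choice of $\Delta$. No step increases $\varphi$. We show that $\varphi$ decreases strictly between two executions of step 3. This is clear after step 3(b).

Let step 3(a) relax $W$ to $W^+$, and let $\ell$ be the linear part of the new slack. The multiplier equation gives

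$$\nabla\varphi(v)^\top u=\pi\,\ell(u)\qquad(u\in T_{W^+}),$$

where $\pi=\nu_j<0$ or $\pi=\gamma_i+\sigma_i^+\mu_i<0$. Since $J_W$ maps $V_\sigma$ onto the space of working rows, some $u\in T_{W^+}$ has $\ell(u)=1$. Hence $v$ does not minimize $\varphi$ on $\mathcal A_{W^+}$. The next direction therefore satisfies $\nabla\varphi(v)^\top\Delta<0$, and so $\ell(\Delta)>0$. All other slacks are positive because $W=W(v)$. Thus $\beta>0$, and $\varphi$ decreases strictly.

The objective value of a stationary pair is determined by its signature, so step 3 is executed at most $3^N$ times. Step 2 restricts $W$ at most $N$ times in a row. The bound follows. $\square$

## 5 Iteration bounds for perturbed problems

We now keep all matrices fixed. The entries of $q=(a,b)$ and $r=(g,c,h)$ are independent normal variables with arbitrary means and standard deviation $\eta\in(0,1]$. Let $K\ge2$ satisfy

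$$K\ \ge\ \max\{\,n+N,\ 1/\eta,\ \|Q\|,\ \|\mathbf A\|+\|\mathbf C\|,\ \|\mathbb Eq\|\,\}.$$

### 5.1 An upper bound for all pivot rules

**Theorem 5.1.** *With probability at least $1-4\cdot5^{-N}$, every run of Algorithm 1 that starts at a feasible point and stays in the ball $\|v\|\le K$ has at most*

$$(5K)^{60}\cdot2^{60\sqrt{N\log_2(5N)}}$$

*iterations. The starting point and all choices in the run may depend on the perturbed data.*

No lower bound on the eigenvalues of $Q$ enters. The constants are not optimized, and the result is of asymptotic interest only.

The proof shows that a stretch of small progress stays close to a low-dimensional affine space, which has room for only few stationary signatures. We repeatedly use the following fact. If $X$ is normal with covariance $\eta^2I$ and $\mathcal S$ is a subspace of codimension at least $k$, then

$$\mathbb P(\operatorname{dist}(X,\mathcal S)\le t)\le(t/\eta)^k\le(Kt)^k.\tag{4}$$

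To see this, project $X$ onto $k$ orthonormal vectors perpendicular to $\mathcal S$.

**Lemma 5.2.** *Let $1\le k\le N$ and $\delta,\theta\ge0$.*

*(a) The probability that some stationary pair has at least $k$ slacks in $[0,\delta]$ is at most $6^N(2K^3\delta)^k$.*

*(b) Call $W$ soft if $\|\bar Qu\|\le\theta\|u\|$ on some $k$-dimensional subspace of $T_W$. The probability that a soft $W$ belongs to a stationary pair with $\|v\|\le K$ is at most $3^N(K^2\theta)^k$.*

*(c) Almost surely, every stationary pair satisfies $W=W(v)$ and $d(v)=0$, and $\bar Q$ is injective on $T_W$.*

*Proof.* (a) Fix $W$ and $k$ of its slacks, belonging to a set $I$ of kinks and a set $I'$ of inequality rows. Let $R$ consist of the working rows and $I'$, and put $X=(\Pi_\sigma q,r_R)$. The vectors

$$-\big(\Pi_\sigma(\bar Qu+J_W^\top y),\ (\mathbf A_\sigma u)_R\big),\qquad u\in V_\sigma,\quad u_{n+i}=0\ (i\in I),\quad y\text{ arbitrary},$$

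form a subspace. Counting parameters shows that its codimension is at least $|I|+|I'|=k$.

Suppose that $(W,v)$ is stationary and the chosen slacks lie in $[0,\delta]$. Take for $y$ the working entries of a multiplier, and obtain $u$ from $v$ by setting $z_i=0$ for $i\in I$. Since $\bar Qu=\bar Qv$, the first block of $X$ is matched exactly. The second block is matched up to $(K+1)\sqrt k\,\delta\le2K^2\delta$. Now apply (4) and sum over at most $3^N2^N$ choices.

(b) For each soft $W$, fix such a subspace. Stationarity gives $|q^\top u|=|v^\top\bar Qu|\le K\theta\|u\|$ on it. Apply (4) and sum over $W$.

(c) The first claim is (a) with $k=1$ and $\delta=0$. If $W$ has positive defect, then $\mathcal A_W\neq\emptyset$ confines $r_W$ to a proper subspace. If a fixed $u\in T_W\setminus\{0\}$ has $\bar Qu=0$, stationarity requires $q^\top u=0$. Both events have probability zero. $\square$

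By (c), step 3(b) is almost surely never executed. For positive definite $Q$, Theorem 5.1 therefore applies to the original CASM.

From now on, we fix

$$k=\Big\lceil\sqrt{N/\log_2(5N)}\Big\rceil,\qquad\rho=2^{-5N/k},\qquad\Lambda=(5N)^{5k},$$

$$\delta=\frac{\rho}{2K^3},\quad\theta=\frac\rho{K^2},\quad\delta'=\frac\delta{4K^2},\quad\zeta=\frac{\theta\delta'}{3K\Lambda},\quad\chi=\frac{\rho\zeta}{8K^3\Lambda},\quad\varepsilon=\frac{\chi^2}{2K^2\Lambda}.$$

Note that $\rho^k=32^{-N}$.

**Lemma 5.3.** *Let $r$, a point $v^0$ and a subspace $\mathcal S$ of dimension at most $2k$ be given. They determine a set $\mathcal W(v^0,\mathcal S)$ of at most $\Lambda$ signatures with the following property. If $v\in\mathcal F_W$ has fewer than $k$ slacks in $[0,\delta]$ and $\operatorname{dist}(v-v^0,\mathcal S)\le\delta'$, then $W\in\mathcal W(v^0,\mathcal S)$.*

*Proof.* For $\bar v\in v^0+\mathcal S$, put $\bar\sigma_i=\operatorname{sgn}\bar z_i$ if $|\bar z_i|>\delta'$, and $\bar\sigma_i=0$ otherwise. Put $\bar\omega_j=-1$ if $(r+\mathbf A_{\bar\sigma}\bar v)_{m+s+j}<-2K^2\delta'$, and $\bar\omega_j=0$ otherwise. Let $\mathcal W(v^0,\mathcal S)$ contain all signatures that differ from some $(\bar\sigma,\bar\omega)$ in fewer than $k$ entries.

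The number $f(\ell,j)$ of sign vectors that $\ell$ affine functions can realize on $\mathbb R^j$ is at most $(2\ell+1)^j$. Indeed, a new function splits only cells that meet its zero set, so $f(\ell,j)\le f(\ell-1,j)+2f(\ell-1,j-1)$. Hence there are at most $(4s+1)^{2k}$ vectors $\bar\sigma$, and at most $(2p+1)^{2k}$ vectors $\bar\omega$ for each of them. Changing fewer than $k$ entries contributes a factor of at most $(2N+1)^k$. The product is at most $\Lambda$.

Now let $v\in\mathcal F_W$ and $\|v-\bar v\|\le\delta'$. If $\bar\sigma_i\neq0$, then $\sigma_i=\bar\sigma_i$. If $\bar\sigma_i=0$, then $|z_i|\le2\delta'\le\delta$. In both cases $\big||z_i|-\bar\sigma_i\bar z_i\big|\le2\delta'$, and therefore

$$|H_j(v)-(r+\mathbf A_{\bar\sigma}\bar v)_{m+s+j}|\le\|\mathbf A\|\delta'+2\sqrt s\,\|\mathbf C\|\delta'\le2K^2\delta'.$$

Thus $\bar\omega_j=-1$ implies $\omega_j=-1$, and $\bar\omega_j=0$ implies $H_j(v)\ge-\delta$. So $W$ differs from $(\bar\sigma,\bar\omega)$ only in entries whose slack lies in $[0,\delta]$. $\square$

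**Lemma 5.4.** *With probability at least $1-3\cdot5^{-N}$, the following holds for all runs in the ball $\|v\|\le K$. If $(W_0,v^0),\dots,(W_\Lambda,v^\Lambda)$ are the pairs at consecutive executions of step 3, then $\varphi(v^0)-\varphi(v^\Lambda)>\varepsilon$.*

*Proof.* The directions of a run depend on $q$, so we first replace them by a small family of test vectors that does not use the remaining randomness.

*A tree of test vectors.* Fix a signature $W_0$ that is not soft and for which $\bar Q$ is injective on $T_0:=T_{W_0}$. Condition on $r$ and on the projection of $q$ onto $T_0$. We may assume $\mathcal A_{W_0}\ne\emptyset$. The minimizer $v^0$ of $\varphi$ on $\mathcal A_{W_0}$ is then fixed.

We build a tree of depth at most $k$ whose nodes are subspaces. The root is $T_0$, and a node $U$ of depth $j$ contains $T_0$ with codimension $j$. Let $\mathcal S(U)$ be spanned by those eigenvectors of the quadratic form $\|\bar Qu\|^2$ on $U$ whose eigenvalues are at most $\theta^2$. Since $W_0$ is not soft, $\dim(\mathcal S(U)\cap T_0)<k$. Hence

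$$\dim\mathcal S(U)\le2k,\qquad\operatorname{dist}(u,\mathcal S(U))\le\|\bar Qu\|/\theta\quad(u\in U).\tag{5}$$

Let $U$ have depth less than $k$. For each $W\in\mathcal W(v^0,\mathcal S(U))$ and each relaxation $W^+$ of $W$, let $\ell$ be the linear part of the new slack, so that $T_W=T_{W^+}\cap\ker\ell$. If the compact set

$$\mathcal E(U,W^+)=\{e\in T_{W^+}:\ \|e\|\le2K,\ \|\bar Qe\|\le\chi,\ \operatorname{dist}(e,U)\ge\zeta\}$$

is nonempty, choose an $e$ in it that minimizes $|\ell(e)|$, and attach the child $U+\mathbb Re$. These choices involve only the matrices and can be fixed in advance. Every node has at most $2K\Lambda$ children, and the tree depends only on the quantities on which we conditioned.

Call an edge *flat* if its vector satisfies $|q^\top e|\le4K\chi$. Given the projection of $q$ onto $U$, the variable $q^\top e$ is normal with standard deviation at least $\eta\zeta$. The edge is thus flat with conditional probability at most $4K^2\chi/\zeta$. A flat path of length $k$ from the root therefore exists with probability at most

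$$(8K^3\Lambda\chi/\zeta)^k=32^{-N}.$$

We exclude this event for all $W_0$. We also exclude the events in Lemma 5.2(a) and (b) and the null event in (c). The total probability is at most $(3/32)^N+(6/32)^N+(3/32)^N\le3\cdot5^{-N}$.

*Consequences of small progress.* Suppose that $\varphi(v^0)-\varphi(v^\Lambda)\le\varepsilon$ in some run. By Lemma 5.2, the tree for $W_0$ is defined. Each step $e$ from a point $v$ to a point $v'$ satisfies $\nabla\varphi(v')^\top e\le0$, so

$$\varphi(v)-\varphi(v')\ge\tfrac12e^\top\bar Qe.$$

There are at most $(N+1)\Lambda\le K\Lambda$ steps between $v^0$ and $v^\Lambda$. The Cauchy–Schwarz inequality gives

$$\|\bar Q(v^l-v^{l'})\|^2\le K\cdot K\Lambda\cdot2\varepsilon=\chi^2\qquad(0\le l,l'\le\Lambda).\tag{6}$$

Put $\Delta^l=v^{l+1}-v^l$. From $\varphi(v^{l+1})-\varphi(v^l)=q^\top\Delta^l+\frac12(v^l+v^{l+1})^\top\bar Q\Delta^l$ we obtain

$$|q^\top\Delta^l|\le\varepsilon+K\chi\le2K\chi.\tag{7}$$

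Let $W_l^+$ be the relaxation chosen at $v^l$. Only restrictions follow until $v^{l+1}$ is reached, so $\Delta^l\in T_{W_l^+}$.

*The contradiction.* Take a flat path from the root that cannot be extended by a flat edge, and let $U$ be its last node. Its depth is less than $k$. We show by induction on $l$ that $W_l\in\mathcal W(v^0,\mathcal S(U))$ and, for $l<\Lambda$, that $\operatorname{dist}(\Delta^l,U)<\zeta$.

The induction hypothesis gives $\operatorname{dist}(v^l-v^0,U)\le\Lambda\zeta$. Apply (5) to the projection of $v^l-v^0$ onto $U$ and use (6). This yields

$$\operatorname{dist}(v^l-v^0,\mathcal S(U))\le\Lambda\zeta+\frac{\chi+K\Lambda\zeta}\theta\le\frac{3K\Lambda\zeta}{\theta}=\delta'.$$

Lemma 5.3 now shows that $W_l\in\mathcal W(v^0,\mathcal S(U))$.

Suppose that $\operatorname{dist}(\Delta^l,U)\ge\zeta$. Then $\Delta^l\in\mathcal E(U,W_l^+)$, so $U$ has an edge for $(W_l,W_l^+)$ whose vector satisfies $|\ell(e)|\le|\ell(\Delta^l)|$. Hence $e=\lambda\Delta^l+u$ with $|\lambda|\le1$ and $u\in T_{W_l}$. Here $\|\bar Qu\|\le2\chi$, and stationarity at $v^l$ gives

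$$|q^\top u|=|(v^l)^\top\bar Qu|\le2K\chi .$$

Together with (7), this shows that the edge is flat, contrary to the choice of $U$. The induction is complete.

The signatures $W_0,\dots,W_\Lambda$ are distinct by the proof of Theorem 4.1. They cannot all lie in a set of size $\Lambda$. $\square$

*Proof of Theorem 5.1.* By Gaussian concentration, $\|q\|\le K+\sqrt{n+s}+2\sqrt N\le4K$ except with probability $e^{-2N}\le5^{-N}$. Then $\varphi$ varies by at most $5K^3$ on the ball. By Lemma 5.4, step 3 is executed at most $\Lambda(5K^3/\varepsilon+1)+1$ times. The number of iterations is therefore at most

$$\frac{6K^4\Lambda}\varepsilon=442368\,K^{28}\Lambda^6\rho^{-6}\le(5K)^{30}(5N)^{30k}\,2^{30N/k}.$$

The choice of $k$ gives $(5N)^{30k}\le(5K)^{30}2^{30\sqrt{N\log_2(5N)}}$ and $N/k\le\sqrt{N\log_2(5N)}$. $\square$

### 5.2 A matching lower bound

**Theorem 5.5.** *For every sufficiently large $N$ there is a problem (P) with $m=p=0$, $Q=I$, $n,s\le N$ and nominal data of norm $N^{O(1)}$ with the following property. For every $\eta\in(0,1]$, with probability $1-e^{-\Omega(N)}$, the perturbed problem has a starting point from which every run of Algorithm 1 stays in a ball of radius $N^{O(1)}$ and takes $2^{\Omega(\sqrt{N\log N})}$ iterations.*

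*Proof.* We prove the bound for every polygonal path to a local minimizer along which $\varphi$ does not increase and whose segments each lie in one face. Almost surely, every run is such a path with one segment per iteration.

*Construction.* Let $P\ge2$ be even and $k\ge2$. Put $\alpha_0=\alpha_P=P/2$ and $\alpha_j=(-1)^jP$ for $0<j<P$. The function

$$\psi(w)=\sum_{j=0}^P\alpha_j|w-j/P|$$

vanishes outside $[0,1]$. It interpolates linearly the values 0 at $j/P$ for even $j$ and 1 for odd $j$. Moreover, $\sum_j|\alpha_j|=P^2$.

Let $S=\lceil\log_{4/3}(8(3P^2)^k)\rceil$. The vector $x$ consists of $x_0$ and of variables $t_{il}$ for $1\le i\le k$ and $1\le l\le S$. With $w_0=x_0$, the switching variables are

$$u_{ij}=w_{i-1}-j/P\quad(0\le j\le P),\qquad w_i=3\sum_j\alpha_j|u_{ij}|-1,$$

$$e^1_{il}=(3/4)^lw_i+t_{il},\quad e^2_{il}=|e^1_{il}|,\quad e^3_{il}=t_{il},\quad e^4_{il}=|e^3_{il}|-5,\quad e^5_{il}=|e^4_{il}|.$$

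The objective is

$$\varphi=-3x_0+\sum_{i,l}(e^2_{il}+20e^5_{il})+\tfrac12\|x\|^2.$$

Consider any perturbation of $a$, $b$ and $c$ whose entries are at most $\eta_0=1/(8P^2)$ in modulus. Then $w_i=\psi_i(w_{i-1})$, where $\psi_i$ has Lipschitz constant at most $3P^2$ and differs from $3\psi-1$ by at most $(3P^2+1)\eta_0\le\frac12$. In particular, $|w_i|\le\frac52$ for $i\ge1$.

*Cancelling the noise.* For signs $\epsilon_{il}$, let $t^*_{il}$ be the zero of $e^4_{il}$ that lies within $2\eta_0$ of $5\epsilon_{il}$. On the box

$$\mathcal B=\{x:\ |x_0|\le1,\ |t_{il}-t_{il}^*|\le1\text{ for all }i,l\},$$

both $e^1_{il}$ and $e^3_{il}$ have the sign $\epsilon_{il}$, and $|e^4_{il}|=|t_{il}-t^*_{il}|$. Up to a constant, the objective on $\mathcal B$ is therefore $f(x_0)+\sum_{i,l}f_{il}(t_{il})$ with

$$f(x_0)=C_0x_0+\tfrac12x_0^2+\sum_{i=1}^kC_iw_i(x_0),\qquad C_i=C_i^*+\sum_{l=1}^S\epsilon_{il}(3/4)^l\,b_{il}.$$

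Here $b_{il}\in[1-\eta_0,1+\eta_0]$ is the cost of $e^2_{il}$, and $|C_0+3|\le(P+2)\eta_0\le\frac12$. The number $C_i^*$ collects the noise in the costs of $w_i$, $u_{i+1,j}$ and $e^1_{il}$. It does not depend on the signs, and $|C_i^*|\le(P+5)\eta_0\le1$.

For each $i$, choose $\epsilon_{i1},\epsilon_{i2},\dots$ in turn, each opposite to the sign of the current partial sum of $C_i$. By induction, the partial sum after $l$ choices has modulus at most $2(3/4)^{l+1}$. Hence

$$\sum_i|C_i|(3P^2)^i\le4(3/4)^S(3P^2)^k\le\tfrac12 ,$$

and all slopes of $f$ on $[-1,1]$ lie in $[-5,-1]$.

Each $f_{il}$ is the sum of $|t_{il}-t^*_{il}|$, with a coefficient of at least 19, and a smooth function whose slope has modulus at most $7+7\eta_0\le8$. Thus

$$f_{il}(t_{il})-f_{il}(t_{il}^*)\ge11|t_{il}-t_{il}^*|.$$

*Counting segments.* Start at $x_0=0$ and $t=t^*$. The interior of $\mathcal B$ contains no local minimizer, because $f$ is strictly decreasing. On the boundary of $\mathcal B$, the objective exceeds its initial value wherever $x_0\neq1$. So the path must reach $x_0=1$.

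Whenever $w_{i-1}$ crosses $[0,1]$, the variable $w_i$ crosses $[-\frac12,\frac32]$ at least $P$ times. Hence $w_{k-1}$ crosses $[-\frac12,\frac32]$ at least $P^{k-1}$ times, and $u_{k0}$ takes both signs during each crossing. A switching variable cannot take both signs on one face. The path therefore has at least $P^{k-1}$ segments.

*Parameters.* Take $P=2\lceil N^{1/4}\rceil$ and $k=\lfloor c_0\sqrt{N/\log N}\rfloor$. Then

$$s=k(P+2)+5kS=O(N^{3/4})+O(c_0^2N),$$

so $n,s\le N$ for a small constant $c_0$ and large $N$. Also $P^{k-1}=2^{\Omega(\sqrt{N\log N})}$. Since the $w_i$ with $i\geq1$ are bounded, $\|z(x)\|\le N^{O(1)}(1+\|x\|)$. The quadratic term then confines the initial sublevel set to a ball of radius $N^{O(1)}$.

Finally, multiply the nominal vectors $a$, $b$ and $c$ by $N$. This scales all points by $N$ and the objective by $N^2$. The tolerated perturbation becomes $N\eta_0=\Omega(\sqrt N)$. Each of the at most $3N$ Gaussian perturbations exceeds this value with probability $e^{-\Omega(N)}$. $\square$

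**Example 5.6.** Both $q$ and $r$ have to be perturbed in Theorem 5.1.

If $q$ is exact, the construction above with $P=2$ and $S=0$ has $s=4k$. It needs $2^{k-1}$ iterations under all perturbations of $r$ up to $1/32$.

If $r$ is exact, take $z_1=x$, $z_{i+1}=|z_i|-2^{-i}$ and $\varphi=-3x+\frac12x^2$. All $z_i$ have slopes $\pm1$, so $\varphi$ remains strictly decreasing on $[-1,1]$ under perturbations of $q$ up to $1/(s+1)$. On this interval $z_s$ changes sign $2^{s-1}$ times. The sign changes persist under perturbations of $r$ below $2^{-s}/s$. Hence the power of $K$ in Theorem 5.1 cannot be replaced by $K^{o(1)}$.

## 6 Summary and outlook

We have extended the termination theorem of [13] to all problems (P) with a given feasible point. The cost of the optimality test is governed by the rank deficiency of the active Jacobian rather than by the number of active kinks. Under SETH, its exponential base cannot be improved.

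For Gaussian perturbations of the vectors in (P) and polynomially bounded $K$, the largest number of iterations over all instances and starting points is $2^{\Theta(\sqrt{N\log N})}$ with high probability, for every pivot rule. This statement concerns the perturbed problem and runs in the ball of radius $K$.

Our lower bound needs a starting point that depends on the noise, and we do not know whether a fixed starting point allows a smaller exponent. It also leaves room for methods that sometimes increase the objective. The analysis is theoretical, and we have not tested Algorithm 1 numerically. As in [13], finding a feasible starting point remains a separate task.

## References

[1] N. Alon, R. Yuster, and U. Zwick. "Color-coding". In: *J. ACM* 42.4 (1995), pp. 844–856.

[2] E. Bach, A. E. Black, S. Huiberts, and S. Kafer. *Beyond smoothed analysis: Analyzing the simplex method by-the-book*. arXiv:2510.21613.

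[3] L. Baumgärtner, F. Bethke, G. Shyshkanova, and A. Walther. *How stringent is the linear independence kink qualification in abs-smooth optimization?* arXiv:2412.09175.

[4] Y. Disser and N. Mosis. *An unconditional lower bound for the active-set method on the hypercube*. arXiv:2502.18019.

[5] M. Etscheid and H. Röglin. "Smoothed analysis of local search for the maximum-cut problem". In: *ACM Trans. Algorithms* 13.2 (2017).

[6] H. Fang, S. Leyffer, and T. Munson. "A pivoting algorithm for linear programming with linear complementarity constraints". In: *Optim. Methods Softw.* 27.1 (2012), pp. 89–114.

[7] A. Griewank and A. Walther. "First- and second-order optimality conditions for piecewise smooth objective functions". In: *Optim. Methods Softw.* 31.5 (2016), pp. 904–930.

[8] A. Griewank and A. Walther. "Finite convergence of an active signature method to local minima of piecewise linear functions". In: *Optim. Methods Softw.* 34.5 (2019), pp. 1035–1055.

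[9] M. Gürbüzbalaban and M. L. Overton. "On Nesterov's nonsmooth Chebyshev-Rosenbrock functions". In: *Nonlinear Anal.* 75.3 (2012), pp. 1282–1289.

[10] L. C. Hegerhorst-Schultchen and M. C. Steinbach. "On first and second order optimality conditions for abs-Normal NLP". In: *Optimization* 69.12 (2020), pp. 2629–2656.

[11] Z. Hu, X. Liu, S. Zeng, and J. Zhang. *Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints*. arXiv:2609.29888.

[12] R. Impagliazzo and R. Paturi. "On the complexity of k-SAT". In: *J. Comput. Syst. Sci.* 62.2 (2001), pp. 367–375.

[13] T. Kreimeier, A. Walther, and A. Griewank. *An active signature method for constrained abs-linear minimization*. Preprint, April 28, 2023.

[14] L. Michel and A. Scott. *Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut*. arXiv:2310.19594.

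[15] M. Naor, L. J. Schulman, and A. Srinivasan. "Splitters and near-optimal derandomization". In: *Proc. 36th FOCS*. 1995, pp. 182–191.

[16] A. Nurkanović and S. Leyffer. *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*. arXiv:2501.13835.

[17] H. Scheel and S. Scholtes. "Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity". In: *Math. Oper. Res.* 25.1 (2000), pp. 1–22.

[18] D. A. Spielman and S.-H. Teng. "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time". In: *J. ACM* 51.3 (2004), pp. 385–463.

[19] M. Telgarsky. "Benefits of depth in neural networks". In: *Proc. 29th COLT*. 2016, pp. 1517–1539.

[20] L. Tian and A. M.-C. So. *Testing approximate stationarity concepts for piecewise affine functions*. arXiv:2501.03224.

[21] Y. Ye. *Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses*. arXiv:2605.10219.
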